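# Optimal Delta-convex Estimation of Lipschitz Functions with Dimension-free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time delta-convex estimator of a Lipschitz regression function whose squared error is minimax optimal up to a universal constant. The setting is that of Balázs (2026): a random design of unknown intrinsic dimension, with subgaussian covariates and noise. His bound exceeds the minimax rate by the ambient dimension and at least six logarithmic factors. We remove these factors and obtain the optimal joint dependence on the sample size, intrinsic dimension, Lipschitz constant, covariate scale, noise level and confidence, as a matching lower bound shows. The algorithm is given no parameter of the distribution. Nevertheless, for nondegenerate noise, its Lipschitz constant is with high probability no larger than that of the regression function. The analysis rests on an oracle inequality that needs no assumption on dimension. This inequality also yields optimal delta-max-affine estimators, adaptation to Hölder exponents, and the exact number of covariate moments that the rate requires.

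## 1. Introduction

We study regression under random design. The data are $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with

$$X\in\mathcal X_*\subseteq\mathbb R^d\ \text{ a.s.},\qquad Y=f_*(X)+\xi,\qquad \mathbb E[\xi\mid X]=0.\tag{1}$$

The function $f_*$ is $\lambda_*$-Lipschitz on $\mathcal X_*$ for the Euclidean norm $\|\cdot\|$. The error of an estimate $f$ is $\|f-f_*\|_*^2=\int(f-f_*)^2d\mu$, where $\mu$ is the law of $X$. For some $\rho,\sigma>0$, we assume

$$\mathbb E\,e^{\|X-\mathbb EX\|^2/\rho^2}\le2,\qquad \mathbb E\big[e^{\xi^2/\sigma^2}\mid X\big]\le2\ \text{ a.s.}\tag{2}$$

Let $2^{d_\circ}$ be the least integer such that the part of $\mathcal X_*$ in any ball is covered by that many balls of half the radius. The intrinsic dimension $d_*$ is the smaller of $d_\circ$ and the dimension of the affine hull of $\mathcal X_*$. We assume that $\mathcal X_*$ has at least two points. Then $d_*\ge1$, and $2^{d_*}$ is an integer. None of $d_*,\lambda_*,\rho,\sigma$ is known.

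Balázs (2026) introduced the class $\mathcal F_p$ of delta-convex functions of the form

$$x\mapsto\max_k\ \big\{b_k+u_k^\top(x-\hat x_k)+v_k\|x-\hat x_k\|_p\big\},\tag{3}$$

together with a tractable fitting algorithm, DCF. With probability $1-\gamma$, his Theorem 1 bounds its error by

$$O\big(d\,(1+d\,\mathbb I\{p\ne2\})\,n^{-2/(2+\min\{d_\circ,d\})}\beta\big),\tag{4}$$

where $\beta\ge(1+\rho^2\ln(n/\gamma))(\lambda_*^2+\sigma^2\ln(n/\gamma))\ln^3(n)\ln(dn/\gamma)$.

We construct an estimator in $\mathcal F_2$ whose error is at most a universal constant times $\mathcal R_n(\ln(e/\gamma))$, where

$$\mathcal R_n(t)=(\lambda_*\rho)^{\frac{2d_*}{2+d_*}}\Big(\frac{\sigma^2}{n}\Big)^{\frac2{2+d_*}}+\lambda_*^2\rho^2n^{-2/d_*}+\frac tn\Big(\sigma^2+\lambda_*^2\rho^2\ln\big(e+\tfrac nt\big)\Big).\tag{5}$$

We also show that every term of (5) is necessary. The ambient dimension has disappeared, the leading term has no logarithm, and the confidence enters additively. As the noise vanishes, the exponent of $n$ improves as well.

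Two later papers fit functions of a similar shape when $\lambda_*$ is known. Wang (2026) projects bin means onto the Lipschitz constraints and obtains expected error $O(n^{-2/(2+d)})$. His design has a density bounded above and below on a cube, and his constants depend on $d$. He also shows that Lipschitz least squares is suboptimal for $d\ge2$. Hong, Ghoukasian and Kratsios (2026) prove uniform error bounds on compact metric spaces, assuming a lower bound on the mass of balls. They point out that the available bound on the Lipschitz constant of DCF diverges with $n$. Our estimator is $\lambda_*$-Lipschitz with high probability without being given $\lambda_*$.

The main exponent itself is classical (Stone, 1982). Nearest-neighbor and tree methods attain it in the intrinsic dimension, exactly or up to logarithms (Kulkarni and Posner, 1995; Kpotufe and Dasgupta, 2012). Kohler, Krzyżak and Walk (2009) treat unbounded covariates in the ambient dimension, and Kohler and Krzyżak (2013) treat noiseless data under $L_1$ loss. We know of no earlier estimator of any form that has been shown to attain (5) in this model with a dimension-free constant.

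Throughout, $C$ and $c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

## 2. The Proposed Algorithm

We identify a function with the vector of its values at $X_1,\dots,X_n$. Write $y=(Y_1,\dots,Y_n)$ and $\|u\|_n^2=\frac1n\sum_iu_i^2$.

### 2.1 Multiscale Delta-convex Fitting (MDCF)

The algorithm has one integer parameter $1\le m\le n/2$, which sets the confidence level.

**Step 1: matching radius.** Given $\delta\ge0$, try to assign to each index $i$ a partner $l$ of the opposite parity with $\|X_i-X_l\|\le\delta$, using no partner more than four times. Let $D(\delta)$ be the least possible number of unassigned indices. The function $D$ is nonincreasing and vanishes beyond the diameter of the sample. Put

$$w^2=\frac1n\int_0^\infty2\delta D(\delta)\,d\delta .$$

**Step 2: anchors.** Let $i'\ne i$ index a nearest neighbor of $X_i$, at distance $r_i$. Scan the indices in increasing order of $r_i$. If neither $i$ nor $i'$ is paired yet, pair them and give both the anchor $z_i=z_{i'}=X_{i'}$. After the scan, set $z_i=z_{i'}$ for each unpaired $i$.

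**Step 3: nested partitions.** Let $Q(\mathcal C)=\frac1n\sum_i\operatorname{dist}(z_i,\mathcal C)^2$, and start with $\mathcal C=\mathcal C_1=\{z_1\}$. While $Q(\mathcal C)>0$, draw $i$ with probability proportional to $\operatorname{dist}(z_i,\mathcal C)^2$ and add $z_i$ to $\mathcal C$. Whenever $Q(\mathcal C)\le Q(\mathcal C_j)/16$ for the last recorded set $\mathcal C_j$, record $\mathcal C_{j+1}=\mathcal C$. The final set $\mathcal C_J$ contains all anchors.

Put $\pi_J(i)=z_i$. For $j<J$, let $\pi_j(i)$ be the point of $\mathcal C_j$ nearest to $\pi_{j+1}(i)$, with a fixed rule for ties. The *cells of level $j$* are the level sets of $\pi_j$. Let $P_j$ be the orthogonal projection that averages a vector over each cell, and put

$$\epsilon_j=2\sqrt{Q(\mathcal C_j)}+2w .$$

**Step 4: convex program.** With $\bar u_S$ the mean of $u$ over $S$, define

$$v_j(u)^2=\frac1n\sum_{S\text{ of level }j}\frac1{|S|}\sum_{i\in S}(u_i-\bar u_S)^2,\qquad G_j(\ell)=v_j(y)+\ell\epsilon_j+\sqrt{\tfrac mn}\,\|y-P_Jy\|_n .$$

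Let $(\hat\ell,\hat b)$ solve

$$\min_{\ell\ge0,\ b\in\mathbb R^n}\ell\quad\text{such that}\quad b_i-b_l\le\ell\|X_i-X_l\|\ \ \forall i,l,\qquad\|P_j(y-b)\|_n\le4G_j(\ell)\ \ \forall j.\tag{6}$$

**Step 5: pruning and clipping.** Let $\hat\jmath$ minimize $G_j(\hat\ell)$, and put $\hat{\mathcal C}=\mathcal C_{\hat\jmath}$. Let $b_-$ and $b_+$ be the $m$-th smallest and $m$-th largest entries of $\hat b$, and let $T$ clip to $[b_-,b_+]$. For a center $z=X_i$, put $\beta_z=T(\hat b_i)$. Return

$$\hat f(x)=\max\Big\{b_-,\ \max_{z\in\hat{\mathcal C}}\big(\beta_z-\hat\ell\|x-z\|\big)\Big\}.\tag{7}$$

This is the extension of McShane (1934) with one constant piece added, so $\hat f\in\mathcal F_2$. It is $\hat\ell$-Lipschitz, takes values in $[b_-,b_+]$, and equals $\beta_z$ at each $z\in\hat{\mathcal C}$.

### 2.2 Theoretical Guarantees of MDCF

**Theorem 1.** *Assume (1) and (2), with $f_*$ being $\lambda_*$-Lipschitz.*

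*(a) Let $\gamma\in(0,1)$ and $L=\ln(e/\gamma)$. With probability at least $1-\gamma$,*

$$\|\hat f-f_*\|_*^2\le C\Big(1+\frac{\min\{L,n\}}m\Big)\mathcal R_n(L+m).$$

*In particular, $m=\min\{\lceil L\rceil,\lfloor n/2\rfloor\}$ gives the bound $C\mathcal R_n(L)$, and $m=1$ gives $\mathbb E\|\hat f-f_*\|_*^2\le C\mathcal R_n(1)$.*

*(b) Let $\kappa=\mathbb E[\xi^2]/\sigma^2$. With probability at least $1-3e^{-cm\kappa^2}$, the function $\hat f$ is $\lambda_*$-Lipschitz on $\mathbb R^d$.*

The next result shows that (5) is the minimax quantile, in the terminology of Ma, Verchand and Samworth (2024).

**Theorem 2.** *Let $1\le d_*\le d$ be integers and $\mathcal X_*=\mathbb R^{d_*}\times\{0\}^{d-d_*}$. Let $\lambda_*,\rho,\sigma>0$ and $0<\gamma\le1/20$. For every estimator $\tilde f$, even one that knows these quantities, there is a distribution as in Theorem 1 under which*

$$\mathbb P\big\{\|\tilde f-f_*\|_*^2\ge c\,\mathcal R_n(\ln(e/\gamma))\big\}>\gamma .$$

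Theorem 1(a) follows from an inequality with no assumption on the dimension or on the regularity of $f_*$. Fix $x_0\in\mathbb R^d$, $R>0$ and $L\ge1$. With $U=\|X-x_0\|$ and $U_i=\|X_i-x_0\|$, define the $k$-means cost and a tail term by

$$e_k^2=\min_{|\mathcal C|\le k}\frac1n\sum_i\operatorname{dist}(X_i,\mathcal C)^2,\qquad\Gamma=\frac{(L+m)R^2}n+\mathbb E(U^2-R^2)_++\frac1n\sum_i(U_i^2-R^2)_+ .$$

**Theorem 3.** *Assume (1) with any measurable $f_*$, the noise condition in (2), and $\mathbb EU^2<\infty$. With probability at least $1-6e^{-L}$, for all $\lambda\ge0$, all $\lambda$-Lipschitz $f:\mathbb R^d\to\mathbb R$ and all $k\ge1$,*

$$\|\hat f-f\|_*^2\lesssim\Big(1+\frac{\min\{L,n\}}m\Big)\Big(\|f-f_*\|_n^2+\lambda^2(e_k^2+w^2+\Gamma)+\frac{\sigma^2(k+L+m)}n\Big).$$

*On the same event, this bound multiplied by $1+\tau^2$ holds for every measurable $\tilde f:\mathbb R^d\to[b_-,b_+]$ with $|\tilde f-\hat f|\le\tau\hat\ell\operatorname{dist}(\cdot,\hat{\mathcal C})$.*

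MDCF runs in polynomial time, and $d$ enters training only through the $O(dn^2)$ cost of the distance matrix. Step 1 needs at most $n^2$ maximum flow computations. Problem (6) is a second-order cone program with $n+1$ variables and $O(n^2)$ constraints. As is done for DCF, we analyze its exact solution.

### 2.3 Discussion of MDCF and Its Guarantees

With $m=1$ the algorithm has no input other than the data. Its bound is then at most $CL^2(\lambda_*^2\rho^2+\sigma^2)n^{-2/(2+d_*)}$ for every $\gamma$, which already improves (4). The choice $m=\lfloor n^{1/4}\rfloor$ gives both conclusions of Theorem 1. For a fixed distribution with nonzero noise and for $L\le m$, the last term of (5) is negligible, while the probability in (b) tends to one.

Some dependence on $\kappa$ in (b) is unavoidable when $\sigma$ is unknown. Take $f_*=0$ and a bounded function $g$. Let the noise equal $g(X)$ with probability $1-\eta$ and $-g(X)(1-\eta)/\eta$ otherwise. As $\eta\to0$, the data become indistinguishable from noiseless observations of $g$.

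DCF works with one partition, chosen without the responses. Problem (6) tests the residual on all levels, so the analysis can use whichever level is best. The idea of minimizing roughness under multiscale constraints is due to Nemirovski (1985); see also Grasmair, Li and Munk (2018). Donoho (1995) obtained a property like (b) for wavelet thresholding, at a logarithmic cost in risk. Within-cell variances appear as penalties for heteroscedastic noise in Arlot (2009), and the benefit of nested smoothers goes back to Kneip (1994).

Step 3 uses the sampling rule of Arthur and Vassilvitskii (2007) and nests the partitions in the manner of Dasgupta and Long (2005). The matching radius takes the place of the parameter covering argument through which $d$ enters the random design analysis of DCF.

## 3. Analysis of MDCF

Sections 3.1–3.4 prove Theorem 3. Sections 3.5 and 3.6 deduce Theorem 1, and Section 3.7 proves Theorem 2.

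We use two standard inequalities for independent copies $Z_1,\dots,Z_N$ of a variable $Z\ge0$. The first is a Chernoff bound, and the second is from Maurer (2003):

$$\mathbb P\Big\{\sum_iZ_i>2N\,\mathbb EZ+u\Big\}\le e^{-u}\quad\text{if }Z\le1,\tag{8}$$

$$\mathbb P\Big\{\sum_iZ_i<\tfrac12N\,\mathbb EZ\Big\}\le\exp\Big(-\frac{N(\mathbb EZ)^2}{8\,\mathbb EZ^2}\Big).\tag{9}$$

### 3.1 Properties of the Partitions

By construction the partitions are nested, and level $j$ has $K_j=|\mathcal C_j|$ cells. The numbers $K_j$ strictly increase, and the numbers $\epsilon_j$ decrease. Each $v_j$ is a seminorm with $v_j(u)\le\|u-P_ju\|_n\le\|u\|_n$.

**Lemma 4.** *Every cell has at least two elements, and $\frac1n\sum_i\|X_i-\pi_j(i)\|^2\le\epsilon_j^2$. Hence $\|u-P_ju\|_n\le\ell\epsilon_j$ whenever $u$ is $\ell$-Lipschitz on the sample. Problem (6) has a solution.*

*Proof.* If $i$ stays unpaired, then $i'$ already belonged to a pair of length at most $r_i$ when $i$ was scanned. So all anchors are defined, each is shared by at least two indices, and $\|X_i-z_i\|\le2r_i$ for all $i$. An index with $r_i>\delta$ has no partner at distance $\delta$. Thus $\#\{i:r_i>\delta\}\le D(\delta)$, and integration gives

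$$\frac1n\sum_i\|X_i-z_i\|^2\le4w^2.\tag{10}$$

The triangle inequality gives $\|z_i-\pi_j(i)\|\le2\|z_i-\pi_{j+1}(i)\|+\operatorname{dist}(z_i,\mathcal C_j)$. Let $a_j$ be the root mean square of the left side. Then $a_J=0$ and $a_j\le2a_{j+1}+\sqrt{Q(\mathcal C_j)}$. Since $Q(\mathcal C_{j+1})\le Q(\mathcal C_j)/16$, downward induction gives $a_j\le2\sqrt{Q(\mathcal C_j)}$. Together with (10), this proves the distance bound. The bound on $u-P_ju$ follows by comparing $u$ with the cellwise constant vector $(u(\pi_j(i)))_i$.

Equal covariates have equal anchors. So $b=P_Jy$ is feasible for large $\ell$. For bounded $\ell$, the constraints bound the differences of the entries of $b$ and, at level 1, their mean. The minimum is therefore attained by compactness. ∎

The next proof follows Aggarwal, Deshpande and Kannan (2009).

**Lemma 5.** *Let $L\ge1$. With probability at least $1-e^{-L}$, for every $k\ge1$ some level $j$ has $K_j\lesssim k+L$ and $\epsilon_j\lesssim e_k+w$.*

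*Proof.* Condition on the data, and let $\mathcal C^*$ attain $e_k$. By (10), $Q^*=Q(\mathcal C^*)\le(e_k+2w)^2$. Group the indices by the point of $\mathcal C^*$ nearest to $z_i$. For a group $I$ with center $x$, let $r^2$ be the mean of $\|z_i-x\|^2$ over $I$, and let $u=\operatorname{dist}(x,\mathcal C)$ for the current set $\mathcal C$. The group contributes at most $|I|(u+r)^2/n$ to $Q(\mathcal C)$.

Call a group *served* if $u\le3r$. Served groups contribute at most $16Q^*$ in total. So while $Q(\mathcal C)>32Q^*$, the next draw lies in an unserved group with probability at least $1/2$.

At least three quarters of the members of an unserved group satisfy $\|z_i-x\|\le2r$. Each such anchor is at distance at least $u/3$ from $\mathcal C$, and drawing it serves the group. Given that the draw lies in this group, this has probability at least $\frac34\cdot\frac19\cdot\frac9{16}=\frac3{64}$.

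Thus each draw serves a new group with conditional probability at least $1/50$, as long as $Q(\mathcal C)>32Q^*$. This can happen at most $k$ times. By the exponential Markov inequality, the probability that $Q(\mathcal C)>32Q^*$ after $t$ draws is at most

$$e^k\big(1-(1-e^{-1})/50\big)^t\le e^{k-t/80}.$$

Take $t=\lceil160(k+L)\rceil$ and sum over $k$. The last set recorded by time $t$ has at most $t+1$ points, and its cost is at most $16Q(\mathcal C)\le512Q^*$. ∎

### 3.2 A Self-normalized Bound on the Noise

In this section and the next ones, $\xi$ inside a norm or a projection denotes the noise vector. Inequality (11) holds for all levels at once, at no cost in their number.

**Lemma 6.** *There is a universal $C_0$ such that, for every $L>0$, with probability at least $1-2e^{-L}$,*

$$\|P_j\xi\|_n\le3v_j(\xi)+C_0\sigma\sqrt{L/n}\quad\text{for all }j.\tag{11}$$

*Also, with probability at least $1-2e^{-L}$,*

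$$v_j(\xi)^2\le\sigma^2(2K_j+L)/n\ \text{ for all }j,\qquad\|\xi\|_n^2\le\sigma^2(1+L/n).\tag{12}$$

*Proof.* Condition on the covariates and the partitions. The $\xi_i$ remain independent, centered and subgaussian. Put $\Delta_j=\sum_i(P_j)_{ii}\xi_i^2$. Since every cell has at least two elements,

$$\Delta_j=nv_j(\xi)^2+\sum_S\bar\xi_S^2\le nv_j(\xi)^2+\tfrac12\|P_j\xi\|^2.\tag{13}$$

The weights $(P_j)_{ii}$ lie in $[0,1]$ and sum to $K_j$. Jensen's inequality therefore gives $\mathbb Ee^{\Delta_j/\sigma^2}\le2^{K_j}$. Also $\mathbb Ee^{\|\xi\|^2/\sigma^2}\le2^n$. Now (12) follows from Markov's inequality, because $nv_j(\xi)^2\le\Delta_j$ and $\sum_{K\ge1}(2/e^2)^K\le1$.

Let $M=\max_j(\|P_j\xi\|^2-\frac32\Delta_j)$. By (13), $\|P_j\xi\|^2\le6nv_j(\xi)^2+4M$. To prove (11), it thus suffices to show $\mathbb Ee^{M/(C\sigma^2)}\le2$.

Let $I$ be an independent, uniformly random set of indices. Write $\xi=\xi'+\xi''$, where $\xi'$ keeps the coordinates in $I$, and put $a_j=P_j\xi'$. Averaging over $I$ gives

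$$\mathbb E_I\langle a_j,\xi''\rangle=\tfrac14(\|P_j\xi\|^2-\Delta_j),\qquad\mathbb E_I\|a_j\|^2=\tfrac14(\|P_j\xi\|^2+\Delta_j).$$

Hence $M\le\mathbb E_IZ$, where $Z=\max_j\{5\langle a_j,\xi''\rangle-\|a_j\|^2\}$.

Condition on $I$ and $\xi'$, and let $A_r=\{0\}\cup\{a_j:\|a_j\|\le r\}$. Because the projections are nested,

$$\|a-a'\|^2=\big|\|a\|^2-\|a'\|^2\big|\quad\text{for }a,a'\in A_r .$$

So $A_r$ has diameter at most $r$, and its $\varepsilon$-covering number is at most $1+r^2/\varepsilon^2$. The process $a\mapsto\langle a,\xi''\rangle$ has increments of subgaussian norm at most $C\sigma\|a-a'\|$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-u^2}$,

$$\max_{a\in A_r}\langle a,\xi''\rangle\le C\sigma\Big(\int_0^r\sqrt{\ln(1+r^2/\varepsilon^2)}\,d\varepsilon+ur\Big)\le C_1\sigma r(1+u).$$

Suppose $Z>x>0$, with the maximum attained at $a$. Take the least integer $i\ge0$ with $\|a\|^2\le r^2:=2^ix$. Then $5\langle a,\xi''\rangle>x+\|a\|^2\ge r^2/2$. For $x\ge x_1:=400C_1^2\sigma^2$, the choice $u=r/(20C_1\sigma)$ gives

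$$\mathbb P\{Z>x\mid I,\xi'\}\le\sum_{i\ge0}2e^{-2^ix/x_1}\le4e^{-x/x_1}.$$

Thus $\mathbb Ee^{Z/(C\sigma^2)}\le2$ for a large enough $C$. Jensen's inequality passes this bound to $M$. ∎

### 3.3 From the Sample to the Population

**Lemma 7.** *Let $L\ge1$. With probability at least $1-e^{-L}$, the following holds for all $\ell\ge0$ and all $\ell$-Lipschitz $h:\mathbb R^d\to[0,\infty)$. There is a set $A$ with $\mu(A)\le24L/n$ and*

$$\int_{A^c}h^2d\mu\le96\|h\|_n^2+24\ell^2w^2 .$$

*Proof.* The case $\ell=0$ is trivial, so by scaling take $\ell=1$. Put $a=24L/n$. If $a\ge1$, take $A=\mathbb R^d$. Otherwise define

$$t_h=\min\{t\ge0:\mu(h>t)\le a\},\qquad\Psi(h)=\int\min\{h,t_h\}^2d\mu .$$

Then $\Psi(h)\ge at_h^2$. Let $n_0\ge n/3$ be the number of even indices. For each fixed $h$, apply (9) to $Z=\min\{h(X),t_h\}^2$, for which $\mathbb EZ^2\le t_h^2\Psi(h)$. This gives

$$\mathbb P\Big\{\sum_{i\text{ even}}h(X_i)^2\ge n_0\Psi(h)/2\Big\}\ge1-e^{-L},\tag{14}$$

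which is trivial if $t_h=0$.

If $h(X_i)>2\delta$, then $h$ exceeds $\delta$ at any partner of $i$. Hence

$$\#\{i\text{ even}:h(X_i)>2\delta\}\le4\,\#\{i\text{ odd}:h(X_i)>\delta\}+D(\delta).$$

Multiplying by $8\delta$ and integrating gives, for every $h$,

$$\sum_{i\text{ even}}h(X_i)^2-16\sum_{i\text{ odd}}h(X_i)^2\le4nw^2.\tag{15}$$

Let $W=\sup_h\{n_0\Psi(h)/2-16\sum_{i\text{ odd}}h(X_i)^2\}$. This is a lower semicontinuous function of the odd covariates alone. Condition on them. For any real $\zeta<W$, choose one $h$ whose value exceeds $\zeta$. By (14) and (15), $\zeta\le4nw^2$ with conditional probability at least $1-e^{-L}$. Letting $\zeta\uparrow W$ shows that $W\le4nw^2$ with the same probability.

On this event, $\Psi(h)\le96\|h\|_n^2+24w^2$ for all $h$. Take $A=\{h>t_h\}$. ∎

### 3.4 Proof of the Oracle Inequality

We prove Theorem 3 on the intersection of the events of Lemmas 5–7. Fix $\lambda,f,k$, and put

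$$\alpha=\|f-f_*\|_n,\qquad\eta=C_0\sigma\sqrt{L/n}+4\alpha,\qquad G(\ell)=\min_jG_j(\ell),\qquad\mathcal E=G(\lambda)+\eta .$$

The function $G$ is continuous and nondecreasing.

*The solution of (6).* Lemma 4 gives $|v_j(\xi)-v_j(y)|\le\lambda\epsilon_j+\alpha$. By (11),

$$\|P_j(y-f)\|_n\le3G_j(\lambda)+\eta\quad\text{for all }j.$$

So $(\ell,f)$ is feasible whenever $\ell\ge\lambda$ and $G(\ell)\ge\eta$. By the minimality of $\hat\ell$,

$$G(\ell)<\eta\quad\text{whenever }\lambda\le\ell<\hat\ell.\tag{16}$$

By continuity, $\bar\ell=\max\{\lambda,\hat\ell\}$ satisfies $G(\bar\ell)\le\mathcal E$. In particular,

$$\bar\ell w\le\mathcal E,\qquad v_{\hat\jmath}(y)+\hat\ell\epsilon_{\hat\jmath}\le\mathcal E.\tag{17}$$

At a level $j$ that attains $G(\bar\ell)$, Lemma 4 gives

$$\|\hat b-f\|_n\le\|P_j(\hat b-y)\|_n+\|P_j(y-f)\|_n+2\bar\ell\epsilon_j\le9G(\bar\ell)+\eta\le10\mathcal E.\tag{18}$$

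*The size of $\mathcal E$.* For every $j$,

$$G_j(\lambda)\le v_j(\xi)+\sqrt{m/n}\,\|\xi\|_n+3\lambda\epsilon_j+2\alpha .$$

Using (12) and the level supplied by Lemma 5, we obtain

$$\mathcal E^2\lesssim\alpha^2+\lambda^2(e_k^2+w^2)+\sigma^2(k+L+m)/n.\tag{19}$$

*Clipping.* Put $H=\mathcal E^2+\lambda^2\Gamma$ and $B=\max\{b_+-f(x_0),\,f(x_0)-b_-\}$. Then

$$|b-f(x)|\le B+\lambda\|x-x_0\|\quad\text{for all }b\in[b_-,b_+],\ x\in\mathbb R^d.\tag{20}$$

Every set $I$ of at most $2m$ indices has $\frac1n\sum_{i\in I}U_i^2\le2\Gamma$. By the choice of $b_\pm$, some $m$ indices satisfy

$$B\le|\hat b_i-f(x_0)|\le|\hat b_i-f(X_i)|+\lambda U_i .$$

Squaring, summing and using (18) gives $mB^2/n\lesssim H$. Clipping changes at most $2m$ entries of $\hat b$, and (20) applies to each of them. Hence $\|T\hat b-f\|_n^2\lesssim H$. Moreover,

$$|\hat f(X_i)-T(\hat b_i)|\le2\hat\ell\|X_i-\pi_{\hat\jmath}(i)\|,$$

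because $\hat f$ and $T\hat b$ are both $\hat\ell$-Lipschitz and agree on $\hat{\mathcal C}$.

*The population error.* The function $h=|\hat f-f|+\hat\ell\operatorname{dist}(\cdot,\hat{\mathcal C})$ is $3\bar\ell$-Lipschitz. The bounds above, Lemma 4 and (17) give $\|h\|_n^2\lesssim H$. By Lemma 7 and (17), there is a set $A$ with $\mu(A)\le\min\{1,24L/n\}$ and $\int_{A^c}h^2d\mu\lesssim H$.

Let $\tilde f$ be as in the theorem; the case $\tau=0$ is $\hat f$ itself. Use $|\tilde f-f|\le(1+\tau)h$ outside $A$, and (20) on $A$. Since $\int_A\|x-x_0\|^2d\mu\le24\Gamma$,

$$\|\tilde f-f\|_*^2\lesssim(1+\tau^2)H+\mu(A)B^2+\lambda^2\Gamma\lesssim\Big(1+\tau^2+\frac{\min\{L,n\}}m\Big)H .$$

Combining this with (19) proves Theorem 3. ∎

### 3.5 Bounding the Geometric Terms

Let $S_0$ be the part of $\mathcal X_*$ where $\|x-x_0\|\le\rho$. For $s\ge1$, let $S_s$ be the part where $2^{s-1}\rho<\|x-x_0\|\le2^s\rho$. Write $p_s=\mu(S_s)$. Splitting into shells and then into dyadic pieces is a familiar device in quantization and transport (Graf and Luschgy, 2000; Fournier and Guillin, 2015).

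**Lemma 8.** *Each $S_s$ is the root of a tree of nested partitions in which every node has at most $2^{d_*}$ children, and nodes of depth $j$ have diameter at most $2^{s+4-j}\rho$.*

*Proof.* Put $r=2^s\rho$. If $d_*=d_\circ$, cover each node by balls of half the previous radius and make the pieces disjoint.

Otherwise $S_s$ lies in a $d_*$-dimensional ball of radius $r$. Tile its affine hull by cubes of diameter $r$. The cubes that meet this ball lie in a ball of radius $2r$, whose volume is at most $(2r)^{d_*}(2\pi e/d_*)^{d_*/2}$. So there are at most $(8\pi e)^{d_*/2}\le2^{4d_*}$ of them. Use their intersections with $S_s$ at depth 4, group them arbitrarily at smaller depths, and subdivide dyadically at larger depths. ∎

**Lemma 9.** *Fix $k\ge1$, $L\ge1$ and $\rho,R>0$, and let $\theta=(1-2/d_*)_+$. With probability at least $1-6e^{-L}$,*

$$e_{3k}^2\lesssim\Gamma+\rho^2k^{-2/d_*}\sum_sp_s2^{s(2+2/d_*)},\qquad w^2\lesssim\Gamma+\frac{\rho^2}n\sum_s4^s\min\{np_s,(np_s)^\theta\}.$$

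*Proof. The $k$-means cost.* For each $s$ with $2^s\le k$, take the largest depth $j$ with $2^{jd_*}\le k2^{-s}$, and pick one point from each node at that depth. Adding $x_0$ gives a nonrandom set $\mathcal C$ of at most $3k$ points. On every shell,

$$\operatorname{dist}(x,\mathcal C)\le32\cdot2^s\rho\,(2^s/k)^{1/d_*},\qquad x\in S_s,$$

where the point $x_0$ handles the case $2^s>k$. The variable $g=\operatorname{dist}(X,\mathcal C)^2$ is at most $\min\{g,R^2\}+(U^2-R^2)_+$. Applying (8) to $\min\{g/R^2,1\}$ proves the first bound with probability at least $1-e^{-L}$.

*Large scales of $w$.* Let $O(\delta)=\#\{i:U_i>\delta/2\}$. The remaining points lie within $\delta$ of each other, and the sizes $n_0,n_1$ of the parity classes differ by a factor of at most two. Hence $D(\delta)\le5O(\delta)$. So the range $\delta\ge2R$ contributes at most $20\Gamma$ to $w^2$.

*Small scales of $w$.* Put $\delta_t=2^t\rho$ for integers $t$, and let $t_0$ be the least integer with $\delta_{t_0}\ge R$. The range $\delta<2R$ contributes at most $\frac3n\sum_{t\le t_0}\delta_t^2D(\delta_t)$.

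Form a partition $\Pi_t$ of $\mathcal X_*$ by merging the shells with $s\le t-4$ into one set and cutting every other shell at depth $s+4-t$. Its members have diameter at most $\delta_t$. Let $N_0(V)$ and $N_1(V)$ count the even and odd sample points in $V$. Assigning partners within each member gives

$$D(\delta_t)\le\sum_{V\in\Pi_t}\big[(N_0(V)-4N_1(V))_++(N_1(V)-4N_0(V))_+\big].$$

Call $V$ *light* if $n\mu(V)<1$, and *heavy* otherwise. Light sets contribute at most the number of sample points in their union. By (8), this is at most $2\sum_{V\text{ light}}n\mu(V)+u$ with probability at least $1-e^{-u}$.

The sum of $(N_0-4N_1)_+$ over heavy sets equals the maximum of $N_0(A)-4N_1(A)$ over all unions $A$ of heavy sets. Since $n_0\le2n_1$ and $n_1\ge n/3$,

$$\mathbb E\,(5/4)^{N_0(A)-4N_1(A)}\le e^{\mu(A)(n_0/4-0.59n_1)}\le e^{-0.03n\mu(A)}.$$

The sum of these bounds over $A$ is at most $\exp(\sum_{V\text{ heavy}}e^{-0.03n\mu(V)})$. The same holds with the parities exchanged. Let $\phi(x)=\min\{x,1/x\}$, with $\phi(0)=0$. By Markov's inequality, with probability at least $1-3e^{-u}$,

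$$D(\delta_t)\lesssim u+\sum_{V\in\Pi_t}\phi(n\mu(V)).$$

Take $u=L+t_0-t$, so that the failure probabilities sum to less than $5e^{-L}$. The terms $u$ and the merged sets contribute at most $CR^2L/n\le C\Gamma$ to $w^2$. Each tree node occurs for at most one $t$. Writing $j(V)$ for its depth, we obtain

$$w^2\lesssim\Gamma+\frac{\rho^2}n\sum_s4^s\Phi_s,\qquad\Phi_s=\sum_{V\text{ in the tree of }S_s}4^{-j(V)}\phi(n\mu(V)).$$

*The sum over one tree.* Put $N=np_s$. At each depth the values of $\phi$ sum to at most $N$, so $\Phi_s\le\frac43N$. It remains to show $\Phi_s\lesssim N^\theta$ when $N\ge1$.

Let $\bar d=\max\{d_*,2\}$. For an integer $i$, consider the nodes with $2^i\le n\mu(V)<2^{i+1}$. Each has at most one child of the same kind. These nodes therefore form descending chains, and no top of a chain descends from another top. Kraft's inequality bounds the sum of $2^{-\bar dj(V)}$ over the tops by 1. The sum over the whole chains is then at most $4/3$. Since $\phi\le2^{1-|i|}$ on these nodes, summing over $i$ gives

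$$\sum_V2^{-\bar dj(V)}\phi(n\mu(V))\le8 .$$

At depths with $2^j\le N^{1/\bar d}$ we have $4^{-j}\le2^{-\bar dj}N^\theta$, so these contribute at most $8N^\theta$. The other depths contribute at most $\frac43N^{1-2/\bar d}=\frac43N^\theta$. ∎

### 3.6 Proof of the Minimax Rate of MDCF

*Proof of Theorem 1(a).* Put $x_0=\mathbb EX$, $t=L+m$ and $R^2=\rho^2\ln(e+n/t)$. By (2),

$$\mathbb Ee^{(U^2-R^2)_+/\rho^2}\le1+2e^{-R^2/\rho^2}\le1+2t/n .$$

Thus $\mathbb E(U^2-R^2)_+\le2\rho^2t/n$. Also $\sum_i(U_i^2-R^2)_+\le3\rho^2t$ with probability at least $1-e^{-L}$. On this event, $\Gamma\le6tR^2/n$.

For $s\ge1$ we have $p_s\le2e^{-4^{s-1}}$, so the first series in Lemma 9 is at most $C$. For the second series there are two cases.

- If $d_*>2$, then $2^{d_*}\ge5$ and $\theta>1/8$. The series is at most $n^\theta\sum_s4^sp_s^{1/8}\lesssim n^{1-2/d_*}$.
- If $d_*\le2$, split the series at $4^{s-1}=2\ln(2n)$. This bounds it by $C\ln(e+n)\le Ct\ln(e+n/t)$.

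In both cases,

$$e_{3k}^2+w^2+\Gamma\lesssim\rho^2k^{-2/d_*}+\rho^2n^{-2/d_*}+tR^2/n .$$

Let $k=\lceil k_*\rceil$, where $k_*=(n\lambda_*^2\rho^2/\sigma^2)^{d_*/(2+d_*)}$. Both $\lambda_*^2\rho^2k_*^{-2/d_*}$ and $\sigma^2k_*/n$ equal the first term of (5). Apply Theorem 3 with $3k$ centers and with $f$ a $\lambda_*$-Lipschitz extension of $f_*$. This gives the claimed bound with failure probability $13e^{-L}$. Replacing $L$ by $L+2$ makes this less than $\gamma$ and changes only the constant.

Finally, $\mathcal R_n$ is increasing, and $\mathcal R_n(at)\le a\mathcal R_n(t)$ for $a\ge1$. This gives the first special case. For $m=1$, it bounds the error by $CL^2\mathcal R_n(1)$ with probability $1-e^{1-L}$, for all $L>1$. Integration gives the bound in expectation. ∎

*Proof of Theorem 1(b).* Assume $\kappa>0$. Let $L=m\kappa/(50C_0^2)$ and $\eta=C_0\sigma\sqrt{L/n}$. Suppose that (11) holds and $\hat\ell>\lambda_*$. The derivation of (16) used only (11), so $G(\lambda_*)<\eta$. Lemma 4 gives

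$$\sqrt{m/n}\,\|\xi-P_J\xi\|_n\le\sqrt{m/n}\,\|y-P_Jy\|_n+\lambda_*\epsilon_J\le G(\lambda_*)<\eta .$$

At level $J$, inequality (11) gives $\|\xi\|_n\le4\|\xi-P_J\xi\|_n+\eta$. Hence $\sqrt{m/n}\,\|\xi\|_n<5\eta$, that is, $\|\xi\|_n^2<\kappa\sigma^2/2$.

Condition (2) implies $\mathbb E\xi^4\le2\sigma^4$ and $\kappa\le1$. By (9), the last event has probability at most $e^{-n\kappa^2/16}$. Therefore

$$\mathbb P\{\hat\ell>\lambda_*\}\le2e^{-L}+e^{-n\kappa^2/16}\le3e^{-cm\kappa^2}.\qquad∎$$

### 3.7 Proof of the Lower Bound

It suffices to prove Theorem 2 for each term of (5) separately. We use independent $\mathcal N(0,\sigma^2/4)$ noise, which satisfies (2), and finitely supported designs. Lipschitz functions on the support extend to $\mathcal X_*$. The testing inequalities below can be found in Tsybakov (2009, Chapter 2).

*The first two terms.* By a volume argument, a ball of radius $\rho/4$ in $\mathcal X_*$ contains $k$ points at mutual distances at least $\rho k^{-1/d_*}/4$. Let $\mu$ be uniform on them, so that (2) holds. Give $f_*$ independent, uniformly random values $\pm h$ at these points, with $h=\lambda_*\rho k^{-1/d_*}/8$.

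Changing one sign changes the law of the data by at most $1/2$ in total variation in two cases.

- For $k=2n$, the affected point is sampled with probability at most $1/2$.
- For $k=\lceil k_*\rceil$, the Kullback–Leibler divergence is $8nh^2/(k\sigma^2)\le1/8$, and Pinsker's inequality applies.

In either case, the expected fraction of points at which $\tilde f$ has the wrong sign is at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/7>\gamma$, and the error is then at least $h^2/8$. The same holds for some fixed choice of signs. This gives the second term, and the first term if $k_*\ge1$. If $k_*<1$, the first term is at most $\sigma^2/n$, which the next case covers.

*The noise term.* Let $\mu$ be a point mass and $f_*=\pm h$, where $8nh^2/\sigma^2=\frac12\ln(1/\gamma)$. By the Bretagnolle–Huber inequality, one of the two signs is missed with probability at least $\frac14e^{-8nh^2/\sigma^2}=\sqrt\gamma/4>\gamma$. The error is then at least $h^2$.

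*The tail term.* Put $u=\ln(1/\gamma)/(2n)$, $p=1-e^{-u}$ and $\bar p=\min\{p,1-p\}$. Place masses $p$ and $1-p$ at distance $r=\rho\sqrt{\ln(1/\bar p)}$. Then

$$\mathbb Ee^{\|X-\mathbb EX\|^2/\rho^2}\le1+(1-\bar p)e^{\bar p^2\ln(1/\bar p)}\le2 .$$

Let $f_*$ equal $\pm\lambda_*r$ at the first point and $0$ at the second. With probability $\sqrt\gamma$, the first point is never sampled. So for one of the signs, the error is at least $p\lambda_*^2r^2$ with probability at least $\sqrt\gamma/2>\gamma$.

If $u\le\ln2$, then $\bar p=p\in[u/2,u]$. Otherwise $p\ge1/2$ and $\ln(1/\bar p)=u$. In both cases $pr^2\ge c\rho^2u\ln(e+1/u)$, which completes the proof. ∎

## 4. Variants of MDCF

### 4.1 Other Representations

Balázs (2026) notes that his proof does not extend to differences of max-affine functions. Theorem 3 covers them. Let $\delta$ be the least distance between two points of $\hat{\mathcal C}$, let $a=2\hat\ell/\delta$, and define

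$$f^\Delta(x)=\max_{z\in\hat{\mathcal C}}\big\{\beta_z-a\|x-z\|^2\big\}-\max_{z\in\hat{\mathcal C}}\big\{-a\|x-z\|^2\big\}.$$

If there is only one center, take $a=0$. The terms $a\|x\|^2$ cancel, so $f^\Delta$ is delta-max-affine, and hence also max-min-affine. The formula is the approximant of Balázs (2026), with a different curvature.

**Corollary 10.** *Theorem 1(a) holds for $f^\Delta$. It also holds, with an extra factor $d$, for estimators in $\mathcal F_1$ and $\mathcal F_\infty$.*

*Proof.* Fix $x$. Let $z'$ be a nearest center, at distance $r'$. Let $z$ attain the first maximum, at distance $r$. Then $\beta_{z'}\le f^\Delta(x)\le\beta_z$. If $z\ne z'$ and $\hat\ell>0$, then

$$a(r^2-r'^2)\le\beta_z-\beta_{z'}\le\hat\ell(r+r'),$$

so $r\le r'+\delta/2$. Hence $\|z-z'\|\le2r'+\|z-z'\|/2$, which gives $\beta_z-\beta_{z'}\le4\hat\ell r'$. In the remaining cases this inequality is trivial. Since $|\hat f(x)-\beta_{z'}|\le\hat\ell r'$, Theorem 3 applies with $\tau=5$.

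For the second claim, replace the norm in (7) by $\|\cdot\|_1$ or $\sqrt d\,\|\cdot\|_\infty$. Both lie between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$. The resulting function lies between $\beta_{z'}-\sqrt d\,\hat\ell r'$ and $\hat f(x)$, so Theorem 3 applies with $\tau=1+\sqrt d$. ∎

These representations always have at most $n/2$ centers. For Gaussian noise with fixed parameters, the number is of order at most $n^{d_*/(2+d_*)}$, as for DCF.

**Corollary 11.** *In Theorem 1, let $\xi\sim\mathcal N(0,\sigma^2/4)$ be independent of $X$. With probability at least $1-\gamma$, $|\hat{\mathcal C}|\lesssim n\mathcal R_n(L+m)/\sigma^2$.*

*Proof.* Condition on the covariates and the partitions. A cell of size $r\ge2$ contributes $Z/r$ to $4nv_j(y)^2/\sigma^2$, where $Z$ is noncentral chi-squared with $r-1$ degrees of freedom. The contributions of different cells are independent, and

$$\mathbb Ee^{-Z/r}\le(1+2/r)^{-(r-1)/2}\le2^{-1/2}.$$

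Markov's inequality and a union bound give $K_j\le16nv_j(y)^2/\sigma^2+4L$ for all $j$, except with probability $e^{-L}\sum_{K\ge1}(e^{1/4}/\sqrt2)^K\le10e^{-L}$. By (17), (19) and Section 3.6, $v_{\hat\jmath}(y)^2\lesssim\mathcal R_n(L+m)$. Increasing $L$ by a constant completes the proof. ∎

### 4.2 Hölder Functions and Heavy-tailed Covariates

The algorithm needs no change when the assumptions are weakened.

**Corollary 12.** *Take $m=1$ and fix $\gamma\in(0,1)$. The following upper bounds hold with probability at least $1-\gamma$, with constants that depend on neither $n$ nor $d$.*

*(a) Assume (2), and let $|f_*(x)-f_*(x')|\le\lambda_*\|x-x'\|^\nu$ on $\mathcal X_*$, where $0<\nu\le1$ and $2\nu+d_*>2$. Then $\|\hat f-f_*\|_*^2=O(n^{-2\nu/(2\nu+d_*)})$.*

*(b) Let $f_*$ be $\lambda_*$-Lipschitz, and replace the covariate condition in (2) by $\mathbb E\|X-\mathbb EX\|^q\le\rho^q$ with $q=2+4/d_*$. Then $\|\hat f-f_*\|_*^2=O(n^{-2/(2+d_*)})$. If instead $2\le q<2+4/d_*$ and $\gamma<1/4$, no estimator attains this rate uniformly.*

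*Proof.* (a) Put $\delta=n^{-1/(2\nu+d_*)}$, $\lambda=\lambda_*\delta^{\nu-1}$ and

$$f(x)=\inf_{x'\in\mathcal X_*}\{f_*(x')+\lambda\|x-x'\|\}.$$

Since $r^\nu\le\delta^\nu+\delta^{\nu-1}r$ for all $r\ge0$, the function $f$ is $\lambda$-Lipschitz and lies within $\lambda_*\delta^\nu$ of $f_*$ on $\mathcal X_*$. The proof of Theorem 1(a), applied to this $f$, bounds the error by $O(\delta^{2\nu})$ plus a multiple of (5) with $\lambda$ in place of $\lambda_*$. The first term of (5) is then $O(\delta^{2\nu})$. So are the others, because $n^{-2/d_*}+\ln(n)/n=O(\delta^2)$.

(b) Take $x_0=\mathbb EX$ and $R=\rho n^{1/q}$. Then

$$\mathbb E(U^2-R^2)_+\le\rho^qR^{2-q}=R^2/n=\rho^2n^{-2/(2+d_*)}.$$

By Markov's inequality, $\Gamma=O(R^2/n)$ at any fixed confidence. We have $\sum_sp_s2^{qs}\le1+2^q$, which bounds the first series in Lemma 9. The terms of the second series are at most a constant times

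$$\min\{n2^{(2-q)s},\ n^\theta2^{(2-q\theta)s}\}.$$

Since $\theta<2/q<1$, these bounds decay geometrically on both sides of $2^s=n^{1/q}$, and their sum is $O(n^{2/q})$. Hence $w^2=O(R^2/n)$. Now apply Lemma 9 with $k=\lceil n^{d_*/(2+d_*)}\rceil$ and Theorem 3 with $3k$ centers.

For the converse, use the last construction of Section 3.7 with $p=1/(2n)$ and $r=\rho p^{-1/q}/2$. It satisfies the moment condition. With probability at least $1/4$, it forces an error of at least $\lambda_*^2\rho^2(2n)^{2/q-1}/4$, and $2/q-1>-2/(2+d_*)$. ∎

## 5. Conclusions

In the model of Balázs (2026), the optimal error at confidence $1-\gamma$ is $\mathcal R_n(\ln(e/\gamma))$ up to universal constants. A tractable delta-convex estimator attains it without knowing any parameter of the distribution. For nondegenerate noise, the estimator also keeps within the true Lipschitz constant with high probability.

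These guarantees concern MDCF, and we do not know whether DCF and its refinement step share them. We have not optimized the constants or run experiments. Problem (6) can be larger than the program solved by DCF, so reducing its size is a natural next step.
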